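# Weak Error of Noisy Regularized SGD for DNN-based PDE Solvers: A Proof by One Subsolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Noisy regularized stochastic gradient descent for physics-informed neural networks has a drift that is not globally Lipschitz. A recent paper bounds its weak distance to a stochastic differential equation by $O(\eta)$ plus two exit-probability terms, assuming uniform moment bounds on the iterates. We give a short proof of a stronger estimate. We transport a nonnegative test function along the gradient flow and multiply it by a decreasing cutoff of the loss. The product is a compactly supported subsolution of the transport equation, and one application each of Taylor's and Itô's formulas finishes the argument. No stopping time, moment bound on the iterates or weak convergence theorem is used, and the exit terms disappear. Separately, we show that the moment assumption is never satisfied, so removing it is necessary.

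## 1 Introduction

Stochastic gradient descent (SGD) with a small step size $\eta$ is often modeled by a stochastic differential equation (SDE). The standard justifications require a globally Lipschitz loss gradient, which physics-informed neural networks (PINNs) do not have.

The paper *Modeling Training Dynamics and Error Estimates of DNN-based PDE Solvers*, cited below as [A], addresses this for a noisy regularized variant of SGD. Its main result, Theorem 1, is an approximate order-one weak error bound. The proof derives polynomial bounds on the loss derivatives, verifies a Lyapunov inequality for the SDE, and invokes the weak convergence theorem of Mil'shtein (1986) up to two stopping times. It then estimates two exit probabilities, one of them through an assumed moment bound.

This paper replaces those steps with one explicit function. For bounded observables it is enough to prove a *lower* bound on the expectation of a *nonnegative* observable. In such a bound, the region where the coefficients are large can be discarded at no cost.

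### 1.1 Related Works

**Weak approximation of SGD.** Li et al. (2017; 2019) developed the SDE approximation under global Lipschitz conditions. The shortest argument we know in that setting is the semigroup proof of Feng et al. (2018, Theorem 2.2), for losses bounded in $C^5$. Their Remark 2.2 observes that the gradient flow is already an order-one weak approximation; see also Perko (2025). Telescoping along a backward equation is the method of Talay & Tubaro (1990), and Bercher et al. (2020) apply it to SGD with the first-order equation of the limiting ODE. We take both ideas from this literature.

**Coefficients that are not globally Lipschitz.** Milstein & Tretyakov (2005) discard trajectories that leave a large ball, and the bound in [A] is of this kind. One could likewise truncate the coefficients and apply one of the global theorems above, but that requires the global theorem, a comparison with the truncated processes, and exit estimates. Hutzenthaler et al. (2011) showed that superlinear coefficients make the moments of Euler's method diverge. Proposition 2 adapts their argument.

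**One-sided estimates.** Smooth subsolutions are a standard source of one-sided error bounds for monotone schemes (Krylov, 2005; Barles & Jakobsen, 2007). Passing to two-sided bounds through $\|h\|_\infty\pm h$ is familiar from the portmanteau theorem. Our addition is to combine these devices with a cutoff that is a decreasing function of the loss, so that the cutoff error has a favorable sign.

### 1.2 Our Contribution

(i) **A short proof.** Apart from Taylor's and Itô's formulas, we use only the basic theory of flows of ordinary differential equations (Lemma 1 and Proposition 1).

(ii) **A stronger bound.** The weak error is $O(\eta)$, uniformly over bounded sets of initial points, for every bounded $C^2$ observable. There are no exit terms and no moment assumption (Theorem 1).

(iii) **The status of the moment assumption.** Assumption 3 of [A] fails for every initial point and every horizon (Proposition 2). This is not used in (i) or (ii).

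**Organization of the paper.** Section 2 fixes the setting, Section 3 states the results, and Section 4 discusses their scope. Appendix A contains the whole proof of the main theorem. Appendix B treats the moment assumption.

## 2 Preliminaries

### 2.1 Problem setup and background

Let $U\subset\mathbb R^d$ be bounded and open, with unit volume. Consider the elliptic equation $\mathcal Lu=f$, where $\mathcal L=-\sum_{i,j}a^{ij}(x)\partial_{x_ix_j}+\sum_ib^i(x)\partial_{x_i}+c(x)$, and the network

$$u_\theta(x)=a_0+\sum_{j=1}^m a_j\,\sigma(w_j^\top x+b_j)$$

with parameter vector $\theta\in\mathbb R^M$. Put

$$\ell(\theta,x)=(\mathcal Lu_\theta(x)-f(x))^2,\qquad L(\theta)=\int_U\ell(\theta,x)\,dx .$$

Fix $\delta,\varepsilon>0$ and an integer $s\ge10$, and set

$$\ell_\delta=\ell+\delta|\theta|^{2s},\qquad L_\delta=L+\delta|\theta|^{2s},\qquad b_\delta=-\nabla L_\delta,\qquad V=L_\delta+1 .$$

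### 2.2 The algorithm and its continuous model

Let $x_i^{(k)}$ be uniform on $U$ and $g(k)\sim N(0,I)$, all independent. Noisy regularized SGD with batch size $n$ is

$$\theta(k+1)=\theta(k)+\eta\,Y_k(\theta(k)),\qquad Y_k(z)=-\frac1n\sum_{i=1}^n\nabla\ell_\delta\big(z,x_i^{(k)}\big)+\sqrt\varepsilon\,g(k). \tag{1}$$

Write $\Sigma(z)$ for the covariance of the mini-batch gradient, so that $Y_k(z)$ has covariance $\Sigma_\varepsilon(z)=\Sigma(z)+\varepsilon I$. The continuous model is

$$d\Theta(t)=b_\delta(\Theta(t))\,dt+\sqrt\eta\;\Sigma_\varepsilon(\Theta(t))^{1/2}\,dW(t). \tag{2}$$

Both processes start at the same point $\theta$. Throughout, $\Theta$ is any solution of (2) on $[0,T]$; uniqueness is not needed.

**Remark 1 (Scaling of the injected noise).** Equation (9) of [A] prints the injected noise as $\sqrt\varepsilon\,g(k)$, whereas (1) has $\eta\sqrt\varepsilon\,g(k)$. The factor $\eta$ is needed for (2) to be the associated SDE. The proof in [A] also uses it, since its Eq. (14) asserts $\mathbb E|\theta(1)-\theta(0)|=O(\eta)$. Proposition 2 covers the printed scaling as well.

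### 2.3 Assumptions and notations

The numbered assumptions of [A] are as follows.

**Assumption 1.** $a^{ij},b^i,c,f\in L^\infty(U)$.

**Assumption 2.** $\sigma,\sigma',\sigma''\in L^\infty(\mathbb R)$.

**Assumption 3.** For some integer $p\ge1$ and some finite $C_{p,T}$, we have $\mathbb E\max_{k\le T/\eta}|\theta(k)|^{2p}\le C_{p,T}$ for all $0<\eta<1$.

Further differentiability is implicit in [A], since $\nabla\ell$ already contains $\sigma'''$. Its Appendix B differentiates under the integral sign, and step (i) of its Appendix D.3 takes the coefficients of (2) to have four locally bounded derivatives. We make explicit the smaller amount that we need.

**Standing regularity (S).** $L\in C^3(\mathbb R^M)$, $\nabla L=\int_U\nabla\ell(\cdot,x)\,dx$, and $\Sigma$ is bounded on compact sets.

Under Assumption 1, (S) holds whenever $\sigma\in C^5$, for example for $\tanh$. Indeed, the $\theta$-derivatives of $\ell$ up to order three are then continuous in $\theta$ and locally bounded, uniformly over almost every $x$. Under (S),

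$$\mathbb E\,Y_k(z)=b_\delta(z),\qquad \mathbb E|Y_k(z)|^2=|b_\delta(z)|^2+\operatorname{tr}\Sigma_\varepsilon(z). \tag{3}$$

The symbols $\nabla$ and $\nabla^2$ act on the parameter variable. We write $\Phi_t(z)$ for the gradient flow, that is, the solution of $\dot y=b_\delta(y)$ with $y(0)=z$. Constants may depend on the fixed problem data and on the observable, but never on $\eta$ or $k$.

## 3 Weak Error of the Noisy Regularized SGD

The argument rests on the function

$$v(t,z)=\psi\big(L_\delta(z)\big)\,F\big(\Phi_t(z)\big), \tag{4}$$

where $F\ge0$ is an observable and $\psi$ is a nonincreasing cutoff. The second factor solves the transport equation of the flow. The first can only increase along the flow, because the loss decreases.

**Lemma 1 (Compactly supported subsolution).** *Assume (S). Let $R,T>0$ and let $F\in C^2(\mathbb R^M)$ be nonnegative. There are a compact set $K\subset\mathbb R^M$ and a function $v\in C^2([0,T]\times\mathbb R^M)$ such that:*

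*(a) $v\ge0$, and $v(t,z)=0$ for $z\notin K$;*

*(b) $v(0,\cdot)\le F$, and $v(t,\theta)=F(\Phi_t(\theta))$ for $|\theta|\le R$;*

*(c) $b_\delta\cdot\nabla v-\partial_tv\ge0$.*

The proof is in Section A.1. Evaluating $v$ along either process gives the next estimate, proved in Section A.2.

**Proposition 1 (One-sided weak estimate).** *In the setting of Lemma 1, there is a constant $C_F$ such that, whenever $|\theta|\le R$, $0<\eta<1$ and $k\eta\le T$,*

$$\mathbb E F(X)\ge F(\Phi_{k\eta}(\theta))-C_F\,\eta\qquad\text{for both }X=\theta(k)\text{ and }X=\Theta(k\eta).$$

Taking $F=\|h\|_\infty\pm h$ gives the main result (Section A.3).

**Theorem 1 (Order-1 weak convergence).** *Assume (S). Let $R,T>0$ and let $h\in C^2(\mathbb R^M)$ be bounded. There is a constant $C(R,T)$ such that, for all $|\theta|\le R$, $0<\eta<1$ and $k=0,\dots,\lfloor T/\eta\rfloor$,*

$$\big|\mathbb E\,h(\Theta(k\eta))-\mathbb E\,h(\theta(k))\big|\le C(R,T)\,\eta. \tag{5}$$

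*Consequently, for every $\theta\in\mathbb R^M$ and any constants $c\ge0$, $p\ge1$ and $C_{p,T}\ge0$,*

$$\big|\mathbb E\,h(\Theta(k\eta))-\mathbb E\,h(\theta(k))\big|\le C(R,T)\,\eta+2\|h\|_\infty\left(\frac{e^{cT}V(\theta)}{\inf_{|\xi|\ge R}V(\xi)}+\frac{C_{p,T}}{R^{2p}}\right). \tag{6}$$

Inequality (6) is the conclusion of Theorem 1 of [A]. There it is stated under Assumptions 1–3, for bounded $h\in C^6$ with derivatives of polynomial growth.

The last result, proved in Appendix B, explains why Assumption 3 should be avoided. It does not use (S), only that the iteration is defined.

**Proposition 2 (Failure of the moment assumption).** *Let Assumptions 1 and 2 hold, and let the injected noise be either $\eta\sqrt\varepsilon\,g(k)$ or $\sqrt\varepsilon\,g(k)$. For every initial point, every $T>0$ and every $p\ge1$,*

$$\mathbb E\,\big|\theta(\lfloor T/\eta\rfloor)\big|^{2p}\to\infty\qquad\text{as }\eta\to0 .$$

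**Remark 2 (The two readings of the theorem of [A]).** Read literally, with Assumption 3 in force, that theorem holds vacuously by Proposition 2, under either scaling and with or without (S). Its intended content is inequality (6) for the pair (1)–(2), under the smoothness used in its proof. Theorem 1 establishes this content without any appeal to Proposition 2. The two results are compatible because the moments diverge through very rare events, which barely affect a bounded observable.

## 4 Conclusion and Discussion

The weak error bound of [A] follows from the single function (4), and it holds without the exit terms. The proof uses only a $C^3$ objective with compact sublevel sets and an unbiased gradient estimator with locally bounded second moment. It therefore also applies to deeper smooth networks, to ordinary weight decay ($s=1$) and to $\varepsilon=0$, whenever the SDE has a solution on $[0,T]$.

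**Limitations.** The constant in (5) is not uniform in $T$. Boundedness of $h$ cannot be relaxed to polynomial growth, in view of Proposition 2. Finally, the proof never matches the covariances of (1) and (2). As Feng et al. (2018) noted in the global setting, an order-one bound does not show that the SDE models SGD better than the gradient flow does.

## References

[A] Anonymous. Modeling training dynamics and error estimates of DNN-based PDE solvers: A continuous-time framework. Manuscript under double-blind review.

G. Barles and E. R. Jakobsen. Error bounds for monotone approximation schemes for parabolic Hamilton–Jacobi–Bellman equations. *Mathematics of Computation*, 76, 2007.

A. Bercher, L. Gonon, A. Jentzen, and D. Salimova. Weak error analysis for stochastic gradient descent optimization algorithms. arXiv:2007.02723, 2020.

Y. Feng, L. Li, and J.-G. Liu. Semi-groups of stochastic gradient descent and online principal component analysis: properties and diffusion approximations. *Communications in Mathematical Sciences*, 16, 2018. Numbering as in arXiv:1712.06509.

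M. Hutzenthaler, A. Jentzen, and P. E. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. *Proceedings of the Royal Society A*, 467, 2011.

N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman equations with Lipschitz coefficients. *Applied Mathematics and Optimization*, 52, 2005.

Q. Li, C. Tai, and W. E. Stochastic modified equations and adaptive stochastic gradient algorithms. In *International Conference on Machine Learning*, 2017.

Q. Li, C. Tai, and W. E. Stochastic modified equations and dynamics of stochastic gradient algorithms I: Mathematical foundations. *Journal of Machine Learning Research*, 20, 2019.

G. N. Mil'shtein. Weak approximation of solutions of systems of stochastic differential equations. *Theory of Probability & Its Applications*, 30, 1986.

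G. N. Milstein and M. V. Tretyakov. Numerical integration of stochastic differential equations with nonglobally Lipschitz coefficients. *SIAM Journal on Numerical Analysis*, 43, 2005.

S. Perko. *Modified Equations for Stochastic Optimization*. Dissertation, Universität Jena. arXiv:2511.20322, 2025.

D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Analysis and Applications*, 8, 1990.

G. Teschl. *Ordinary Differential Equations and Dynamical Systems*. American Mathematical Society, 2012.

## A Proof of the main result

We use two textbook facts about a $C^2$ vector field on $\mathbb R^M$ (Teschl, 2012, Section 6.2). Its flow is jointly $C^2$ in time and initial point on its open domain of definition. A forward trajectory confined to a compact set exists for all positive times.

### A.1 Proof of Lemma 1

*Proof.* Since $L_\delta(z)\ge\delta|z|^{2s}$, the sublevel sets of $L_\delta$ are compact. The loss $L_\delta$ does not increase along its gradient flow, so $\Phi$ is defined and $C^2$ on $[0,\infty)\times\mathbb R^M$.

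Put $q(t,z)=F(\Phi_t(z))\ge0$. Differentiating $q(t+r,z)=q(t,\Phi_r(z))$ at $r=0$ gives $\partial_tq=b_\delta\cdot\nabla q$.

Let $\Lambda=\max_{|z|\le R}L_\delta(z)$ and $K=\{L_\delta\le\Lambda+1\}$. Choose a smooth nonincreasing $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\Lambda]$ and to $0$ on $[\Lambda+1,\infty)$. Then $v=\psi(L_\delta)\,q$ satisfies (a) and (b), and

$$b_\delta\cdot\nabla v-\partial_tv=-\psi'(L_\delta)\,|\nabla L_\delta|^2\,q\ \ge\ 0. \qquad\square$$

### A.2 Proof of Proposition 1

*Proof.* By (a), the Hessian of $v$ in the joint variable $(t,z)$ has operator norm at most some finite $A$ on $[0,T]\times\mathbb R^M$. Put

$$B=1+\sup_K\big(|b_\delta|^2+\operatorname{tr}\Sigma_\varepsilon\big)<\infty,\qquad t=k\eta .$$

By (b), it suffices to prove

$$\mathbb E\,v(0,X)\ge v(t,\theta)-\tfrac12ABT\eta. \tag{7}$$

*The algorithm.* We claim that for all $z\in\mathbb R^M$ and $\eta\le r\le T$,

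$$\mathbb E\,v\big(r-\eta,\ z+\eta Y_j(z)\big)\ge v(r,z)-\tfrac12AB\eta^2. \tag{8}$$

If $z\notin K$, this holds because $v(r,z)=0$ and $v\ge0$. If $z\in K$, Taylor's formula with $Y=Y_j(z)$ gives

$$v(r-\eta,z+\eta Y)\ge v(r,z)+\eta\big(Y\cdot\nabla v(r,z)-\partial_tv(r,z)\big)-\tfrac12A\eta^2\big(1+|Y|^2\big),$$

and (8) follows on taking expectations, by (3) and (c).

Since $Y_j(\cdot)$ is independent of $\theta(j)$, we may apply (8) conditionally on $\theta(j)$, with $z=\theta(j)$ and $r=t-j\eta$. Taking expectations and summing over $j=0,\dots,k-1$ gives (7) for $X=\theta(k)$.

*The SDE.* Apply Itô's formula to $r\mapsto v(t-r,\Theta(r))$. The derivatives of $v$ vanish off $K$, so all integrands are bounded and the stochastic integral has mean zero. Hence

$$\mathbb E\,v(0,\Theta(t))-v(t,\theta)=\mathbb E\int_0^t\Big(b_\delta\cdot\nabla v-\partial_tv+\frac\eta2\operatorname{tr}\big(\Sigma_\varepsilon\nabla^2v\big)\Big)(t-r,\Theta(r))\,dr .$$

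By (c), the integrand is at least $-\frac12AB\eta$. This gives (7) for $X=\Theta(t)$. $\square$

### A.3 Proof of Theorem 1

*Proof.* Proposition 1, applied to $F=\|h\|_\infty+h$ and to $F=\|h\|_\infty-h$, gives

$$\big|\mathbb E\,h(X)-h(\Phi_{k\eta}(\theta))\big|\le C\eta$$

for both choices of $X$. The triangle inequality yields (5), and hence (6) for $|\theta|\le R$. If $|\theta|>R$, then $V(\theta)\ge\inf_{|\xi|\ge R}V(\xi)$. The right side of (6) is then at least $2\|h\|_\infty$, which bounds the left side. $\square$

## B Proof of Proposition 2

*Proof.* We follow the method of Hutzenthaler et al. (2011), applied to the output weights $a=(a_0,\dots,a_m)$.

Write $\mathcal Lu_\theta(x)=a\cdot\zeta$, where $\zeta$ depends only on $x$ and the inner weights and biases. Assumptions 1 and 2 give $|\zeta|\le C(1+|\theta|)^2$ for almost every $x$. Thus, when $|a|\ge1$,

$$|\nabla_a\ell|=2\,|a\cdot\zeta-f|\,|\zeta|\le C|a|\,|\theta|^4 .$$

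The $a$-gradient of the regularizer is $2s\delta|\theta|^{2s-2}a$.

Let $\eta$ be sufficiently small, and suppose that $|a(k)|\ge1/\eta$ and $|g(k)|\le1$. Since $|\theta(k)|\ge|a(k)|$, either scaling of the noise gives

$$\begin{aligned}|a(k+1)|&\ge\eta|a(k)|\big(2s\delta|\theta(k)|^{2s-2}-C|\theta(k)|^4\big)-|a(k)|-\sqrt\varepsilon\\&\ge s\delta|a(k)|^{2s-2}-|a(k)|-\sqrt\varepsilon\ \ge\ |a(k)|^2 .\end{aligned} \tag{9}$$

Given the first mini-batch, $a_0(1)$ is Gaussian with standard deviation at least $\eta\sqrt\varepsilon$. Whatever its mean, with $Z\sim N(0,1)$,

$$\mathbb P\big(|a(1)|\ge1/\eta\big)\ge\mathbb P\big(Z\ge\varepsilon^{-1/2}\eta^{-2}\big)\ge e^{-C\eta^{-4}} .$$

Let $N=\lfloor T/\eta\rfloor$ and $\rho=\mathbb P(|g(1)|\le1)>0$. Independently of the first step, $|g(k)|\le1$ for all $1\le k<N$ with probability $\rho^{N-1}$. When both events occur, iterating (9) gives $|a(N)|\ge\eta^{-2^{N-1}}$. Therefore

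$$\mathbb E|\theta(N)|^{2p}\ge e^{-C\eta^{-4}}\,\rho^{N-1}\,\eta^{-p2^N}.$$

The right side tends to infinity as $\eta\to0$, because $2^N$ grows faster than every power of $1/\eta$. $\square$
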